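# Minimizing Regret with Randomized Strategies in Discounted-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in discounted-sum games on finite graphs without chance vertices, when the controller (Eve) may randomize. Our main result concerns play against all strategies of the environment (Adam). For every rational discount factor, the minimal expected regret is an algebraic number, possibly irrational, and it can be computed exactly. So can an optimal strategy, which needs only two real registers. We give no complexity bound for this exact algorithm. We also settle two restricted environments. For every fixed rational discount factor, deciding whether the regret is at most a given threshold is EXPTIME-complete against positional strategies and undecidable against word strategies.

## 1 Introduction

A game on a weighted graph models a controller, Eve, who collects rewards while interacting with an environment, Adam. If Adam need not be hostile, the worst-case payoff is a poor guide for her. *Regret* offers another one: it compares her payoff with what she could have earned had she known Adam's strategy.

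In decision theory [14], and in the analysis of online algorithms, a player who faces such a comparison is allowed to toss coins. The work on regret in graph games recalled below considers pure strategies only. The next example shows that coins change both the size and the nature of the answer.

**Example 1 (An irrational regret).** Let the discount factor be $1/2$. Eve owns the initial vertex $v$ and moves, with weight $0$, to one of two vertices $x,y$ of Adam. From $x$ he returns to $v$ with weight $6$ or ends the game with weight $0$. From $y$ he ends the game with weight $8$ or $0$. Thus in each round $x$ may pay $3$ and $y$ may pay $4$, and rounds are discounted by $1/4$. Every pure strategy has regret $4$, since Adam can pay nothing after Eve's first choice and everything after the other one.

Let $\beta=2\sqrt3-3$, so that $(1-\beta)(3+\beta)=4\beta$. Let $\tau_k$ pay at $x$ in the first $k$ rounds, at $y$ in the next round, and nowhere else. The best response to $\tau_k$ earns $4$. If Eve moves to $y$ with probability $\beta$ in every round, she earns $4\beta$ against every $\tau_k$, by induction on $k$, and also in the limit $k\to\infty$. No other strategy of Adam causes more regret. Indeed, payments off the best play only help her, and withholding the last payment costs the best response more than it costs her.

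Conversely, draw $k$ with probability $\beta(1-\beta)^k$. Eve's optimal expected payoff $X$ then solves $X=\max\{4\beta,(1-\beta)(3+X/4)\}$, so $X=4\beta$. The minimal regret is therefore $4-4\beta=16-8\sqrt3\approx2.14$.

**Previous works.** Filiot, Le Gall and Raskin [5] studied regret for shortest-path objectives. Hunter, Pérez and Raskin [9] distinguished three environments, in which Adam plays any strategy, a positional strategy, or a word strategy. In [8] they treated discounted sums and obtained the first row of Table 1. Cadilhac, Pérez and van den Bogaard [3] showed that the problem against all strategies is in PSPACE when the discount factor $\lambda$ is part of the input.

Against all strategies, these algorithms for discounted sums rest on one fact. After boundedly many turns, a pure Eve can ignore new alternatives and play for the worst case. This argument fails when she randomizes. She may have left the best play early with some probability, and then its entire tail counts against her. The problem becomes an infinite game in which each player hides something from the other. By Example 1, its value need not be the optimum of any finite linear program with rational data.

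**Contributions.** We solve the randomized problem for the three environments.

| | Any strategy | Positional strategies | Word strategies |
|---|---|---|---|
| pure [8] | NP | PSPACE, coNP-hard | EXPTIME if $\lambda=1/n$ |
| randomized | decidable, algebraic value (Thm. 1) | EXPTIME-complete (Thm. 2) | undecidable (Thm. 3) |

*Table 1: Deciding whether the regret is at most $r$, for fixed rational $\lambda$.*

The main result is Theorem 1. We describe the game by convex functions of two real variables, which form the fixed point of a contraction. Fixed points of this kind can usually only be approximated. We prove that ours have *finitely many affine pieces* on the region that matters, and this makes them computable. The proof gives no bound on the number of pieces, so we complement it with an approximation scheme (Proposition 3).

**Other related works.** Describing a discounted game by a fixed point on convex sets is a classical idea [1]. Kamble, Loiseau and Walrand [10] use it to approximate optimal discounted regret in repeated matrix games. Brenguier and Forejt [2] study the pieces of such fixed points for stochastic games with two objectives.

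Our positional upper bound combines the knowledge construction of [8] with a linear program in the style of [11]. The lower bound draws on the hardness of succinct matrix games [4] and of positive linear programs [16], and on conditional disclosure of secrets [6]. Paul et al. [12] prove undecidability for resolving the nondeterminism of Boolean automata at random, which is the closest analogue of Theorem 3 known to us.

**Structure of the paper.** Section 2 fixes notation. Sections 3, 4 and 5 treat the three environments in turn. The longer proofs are in the appendices.

## 2 Preliminaries

A *weighted arena* $G=(V,V_\exists,E,w,v_I)$ is a finite directed graph with rational edge weights $w$ and an initial vertex $v_I$. Eve owns $V_\exists$ and Adam owns the other vertices. The set $E(v)$ of edges leaving $v$ is non-empty, and $v_e$ denotes the target of an edge $e$. Parallel edges are allowed. The largest absolute weight is $W$. A *play* is an infinite path and a *history* is a finite one.

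A *strategy* of Eve maps each history ending in a vertex $v\in V_\exists$ to a distribution on $E(v)$. It is *pure* if it always picks a single edge. Strategies of Adam are defined likewise and are pure. They may depend on all previous moves of Eve. A strategy is *positional* if it depends only on the current vertex.

**Discounted sum.** Fix a rational $\lambda\in(0,1)$. The value of a play $e_0e_1\dots$ is $\sum_i\lambda^iw(e_i)$. We write $\mathrm{Val}(\sigma,\tau)$ for its expectation under strategies $\sigma$ of Eve and $\tau$ of Adam. The *co-operative value* $\mathrm{cVal}(v)$ is the largest value of a play from $v$. The *antagonistic value* $\mathrm{aVal}(v)$ is the value of the zero-sum game from $v$. Both satisfy the usual one-step equations and are achieved by pure positional strategies [17].

**Regret.** Let $\mathrm{Best}(\tau)=\sup_{\sigma'}\mathrm{Val}(\sigma',\tau)$. The *randomized regret* against a set $\Sigma$ of strategies of Adam is
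$$\mathrm{RReg}=\inf_\sigma\ \sup_{\tau\in\Sigma}\ \big(\mathrm{Best}(\tau)-\mathrm{Val}(\sigma,\tau)\big).$$

**Lemma 1.** *The infimum is attained. If it is $0$, it is attained by a pure strategy.*

*Proof.* Eve's strategies form a compact product of simplices. By discounting, $\mathrm{Val}(\cdot,\tau)$ is continuous, so regret is lower semicontinuous and has a minimum.

Let $\sigma$ have regret $0$, and let $\sigma'$ be a pure strategy that uses only edges to which $\sigma$ gives positive probability. Fix $\tau\in\Sigma$. Almost every play of $(\sigma,\tau)$ has value $\mathrm{Best}(\tau)$. Each prefix of the play of $(\sigma',\tau)$ has positive probability under $(\sigma,\tau)$, so it extends to a play of that value. Hence $\mathrm{Val}(\sigma',\tau)=\mathrm{Best}(\tau)$. ∎

**Semilinear functions.** A subset of $\mathbb R^k$ is *semilinear* if it is a finite Boolean combination of half-spaces with real coefficients. A function is semilinear if its graph is, that is, if it has finitely many affine pieces on semilinear domains. By Fourier–Motzkin elimination, these functions are closed under sums, maxima, affine substitutions and semilinear case distinctions. They are also closed under finite-valued infima over semilinear constraints. We write $u^+=\max\{u,0\}$.

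## 3 Randomized regret against all strategies of Adam

In this section Adam is unrestricted.

**Theorem 1.** *Given an arena and a rational $\lambda\in(0,1)$, the randomized regret against all strategies of Adam is an algebraic number. It can be computed exactly, together with an optimal strategy. In particular, the strict and non-strict threshold problems are decidable.*

We first measure plays by what they lose. The *loss* of $e\in E(v)$ is
$$\ell(e)=\mathrm{cVal}(v)-w(e)-\lambda\,\mathrm{cVal}(v_e)\ge0.$$
The discounted sum of the losses along a play from $v$ equals $\mathrm{cVal}(v)$ minus the value of the play. An edge is *tight* if its loss is $0$, and *lossy* otherwise. Every vertex has a tight edge.

We assume that some edge is lossy, as otherwise the regret is $0$. We rescale the weights so that the largest loss of an edge is $1-\lambda$. Every play then has loss in $[0,1]$. Let $\ell_{\min}$ be the least positive loss of an edge.

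Define the *gaps* $g(v)=\mathrm{cVal}(v)-\mathrm{aVal}(v)$ and $g(e)=\ell(e)+\lambda g(v_e)$. They lie in $[0,1]$. At Eve's vertices $g(v)=\min_{e\in E(v)}g(e)$, and at Adam's vertices $g(v)=\max_{e\in E(v)}g(e)$.

For strategies from $v$, let $L(\sigma,\tau)$ be the expected loss and let $B(\tau)=\inf_\sigma L(\sigma,\tau)$. For $p\in[0,1]$ and $u\in\mathbb R$, put
$$F_v(p,u)=\inf_\sigma\sup_\tau\big[pL(\sigma,\tau)+(u-B(\tau))^+\big],$$
$$\rho_v(p,u)=F_v(p,u)-u=\inf_\sigma\sup_\tau\big[pL(\sigma,\tau)-\min\{u,B(\tau)\}\big],$$
$$R_v(p)=\inf_\sigma\sup_\tau\big[pL(\sigma,\tau)-B(\tau)\big].$$
The *mass* $p$ stands for the probability that Eve has followed the current history. The number $u$ plays the role of the loss of an alternative that branched off earlier. We want to compute $\mathrm{RReg}=R_{v_I}(1)$.

**Lemma 2.**

- (a) $\max\{u^+,pg(v)\}\le F_v(p,u)\le u^++pg(v)$.
- (b) *$F_v$ is non-decreasing and $1$-Lipschitz in each argument. Hence $\rho_v$ is non-increasing in $u$.*
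- (c) *$\rho_v(p,u)\ge R_v(p)\ge0$, and $\rho_v(p,u)=R_v(p)$ if $u\ge p$.*

*Proof.* If $\tau$ always takes tight edges, then $B(\tau)=0$. This gives $F_v\ge u^+$ and $R_v\ge0$. The worst-case optimal strategies of the two players give the rest of (a). Part (b) follows from $0\le L\le1$.

For (c), note that $\rho_v(p,u)=\inf_\sigma\max\{\sup_\tau(pL-u),\ \sup_\tau(pL-B)\}$. The second term is non-negative, and the first is non-positive when $u\ge p$. ∎

For a tuple of functions $f=(f_v)_{v\in V}$ and an edge $e$, let
$$f_e(p,u)=p\,\ell(e)+\lambda f_{v_e}\big(p,(u-\ell(e))/\lambda\big).$$
Lemma 2(a) gives
$$\max\{(u-\ell(e))^+,\ pg(e)\}\le F_e(p,u)\le(u-\ell(e))^++pg(e).\tag{1}$$

A *split* of $(p,u)$ at $v$ consists of a number $s\le u$ and masses $p_e\ge0$, for $e\in E(v)$, that sum to $p$. Define
$$(Tf)_v(p,u)=\begin{cases}\max_{e\in E(v)}f_e(p,u)&\text{if }v\notin V_\exists,\\[3pt] \inf_{\text{splits}}\big[u-s+\sum_{e\in E(v)}f_e(p_e,s)\big]&\text{if }v\in V_\exists.\end{cases}$$
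The operator $T$ never consults a mass larger than $p$. It therefore acts on tuples defined on any strip $[0,P]\times\mathbb R$ with $P\le1$. Call $f$ *admissible* if $u^+\le f_v\le u^++p$ for all $v$.

**Lemma 3.**

- (a) *$T$ is monotone and preserves admissibility. On admissible tuples it preserves convexity and semilinearity. If $f\le f'+cp$ with $c\ge0$, then $Tf\le Tf'+\lambda cp$.*
- (b) *On every strip, $F$ is the only admissible fixed point of $T$. Each $F_v$ is convex.*
- (c) *At Eve's vertices, $F$ has an optimal split with $s\le\ell(e)+p_e$ for all $e\in E(v)$.*

The proof is in Appendix A.1.

**Deciding 0-regret.** By Lemma 1, $\mathrm{RReg}=0$ exactly when Eve has a pure regret-free strategy. This is decidable by solving a safety game on $G$, which also yields such a strategy [8, Section 3].

**Finitely many pieces.** The following is the core of the paper.

**Proposition 1.** *For every $P<1$, the functions $F_v$ are semilinear on $[0,P]\times\mathbb R$.*

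We argue by a continuous induction on the mass. When the mass is small, lossy edges act as exits from the game, and $F$ is invariant under scaling. This gives the base case, proved in Appendix A.2.

**Lemma 4.** *$F$ is semilinear on $[0,\ell_{\min}]\times\mathbb R$.*

Next, values of $\rho_v$ that are not too small are determined by smaller masses in boundedly many steps.

**Lemma 5.** *Let $F_v\le f_v\le u^++pg(v)$ for all $v$, and let $f=F$ for $p\le P$. For all $n\ge0$ and $P\le p\le\min\{2P,1\}$,*
$$\rho_v(p,u)\ \le\ (T^nf)_v(p,u)-u\ \le\ \max\{\rho_v(p,u),\ 2(p-P)+\lambda^n\}.$$

*Proof.* We have $T^nf\ge F$, with equality for $p\le P$. We prove the upper bound by induction. For $n=0$, we have $f_v=F_v$ if $u\le0$, and $f_v-u\le1$ otherwise.

The bound for $n$, together with $p\le1$, gives
$$(T^nf)_e(p,u)\le\max\{F_e(p,u),\ u+2(p-P)+\lambda^{n+1}\}.$$
This settles the step at Adam's vertices.

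At a vertex of Eve, take the split from Lemma 3(c). By (1), $F_e(p_e,s)\le2p_e$ for every $e$. At most one edge $e^*$ has mass above $P$, and $T^nf$ agrees with $F$ on the other edges. So the value of this split for $T^nf$ is at most $F_v(p,u)$, or at most
$$(u-s)+\big(s+2(p_{e^*}-P)+\lambda^{n+1}\big)+2(p-p_{e^*})=u+2(p-P)+\lambda^{n+1}.\qquad∎$$

The remaining difficulty lies at masses where some $R_v$ is about to become positive. There Eve may shed ever smaller amounts of mass forever, and pieces could accumulate. Appendix A.3 excludes this. It shows that, just beyond such a mass, the largest distance between these functions $R_v$ and their tangents is at most $\lambda$ times itself.

**Lemma 6.** *Let $0<z<1$. If $F$ is semilinear on $[0,P]\times\mathbb R$ for all $P<z$, then it is semilinear on $[0,z+\varepsilon]\times\mathbb R$ for some $\varepsilon>0$.*

*Proof of Proposition 1.* Let $z$ be the supremum of the $P\le1$ such that $F$ is semilinear on $[0,P]\times\mathbb R$. Lemma 4 gives $z>0$, and Lemma 6 excludes $z<1$. ∎

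**Deciding r-regret.** Suppose that $\mathrm{RReg}>0$. The iterates of $T$ on the tuple $u^+$ are computable and have rational coefficients. By Lemma 3, they converge to $F$ from below. Since $F_{v_I}(1,1)=1+\mathrm{RReg}$, we can find a rational $r_0$ with $0<r_0\le\mathrm{RReg}\le1$. Put $P=1-r_0/4$ and choose $n$ with $\lambda^n\le r_0/2$.

On $[0,P]\times\mathbb R$, each $F_v$ is continuous, convex and semilinear. It is therefore the maximum of finitely many affine functions. For $N=1,2,\dots$, consider a tuple of maxima of $N$ affine functions with unknown coefficients. The statement that this tuple is an admissible fixed point of $T$ on the strip is a first-order formula over $(\mathbb R,+,\times,<)$ with rational constants. By Tarski's theorem [15], we can decide whether it has a solution, and compute an algebraic one if it does. Some $N$ succeeds, and by Lemma 3(b) every solution describes $F$.

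Define $f^0_v$ on $[0,1]\times\mathbb R$ by taking the closed convex hull of two epigraphs: that of $F_v$ on the strip, and that of $u^++pg(v)$. This hull is a polyhedron contained in the epigraph of $F_v$. So $f^0$ meets the hypotheses of Lemma 5. Let $f=T^nf^0$. Since $2(1-P)+\lambda^n\le r_0$, the lemma gives
$$\mathrm{RReg}=f_{v_I}(1,1)-1.$$
Each $f_v$ is a computable maximum of finitely many affine functions with algebraic coefficients. This proves the claims of Theorem 1 about the value.

**Simple regret-minimizing behaviours.** The same tuple $f$ yields a strategy. Eve keeps two registers $(p,u)$, initially $(1,1)$.

- When Adam takes an edge $e$, she replaces $u$ by $(u-\ell(e))/\lambda$.
- At her own vertices, she computes an optimal split of $(p,u)$ for $f$, which is a linear program. She takes $e$ with probability $p_e/p$ and sets the registers to $(p_e,(s-\ell(e))/\lambda)$. If $p=0$, she takes any edge.

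**Proposition 2.** *This strategy has regret $\mathrm{RReg}$.*

*Proof.* The tuple $Tf^0$ is convex and polyhedral, and it equals $F$ for $p\le P$. It is also at most $u^++pg(v)$. To see this at Eve's vertices, take $s=\min\{u,0\}$ and put all the mass on an edge of least gap. Hence $Tf^0\le f^0$, and so $Tf\le f$.

Let $T'$ be $T$ with each infimum replaced by the chosen split. Then $T'f\le f$. Let $J_v(p,u)$ be the supremum in the definition of $F_v(p,u)$, evaluated at our strategy started from $v$ with registers $(p,u)$. Then $J\le u^++p\le f+p$, and $J\le T'J$ by identity (2) of Appendix A.1. The last property in Lemma 3(a) also holds for $T'$. It gives $J\le f+\lambda^kp$ for every $k$. So the regret $J_{v_I}(1,1)-1$ is at most $\mathrm{RReg}$. ∎

This completes the proof of Theorem 1. If an approximation is enough, the search over $N$ can be avoided (Appendix A.4).

**Proposition 3.** *The randomized regret against all strategies can be approximated within $\varepsilon W$ in time polynomial in the input size, $1/\varepsilon$ and $1/(1-\lambda)$.*

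## 4 Randomized regret against positional strategies of Adam

Against a positional Adam, Eve learns his choice at each vertex she visits. Randomization lets her hide which vertices she is going to inspect.

**Theorem 2.** *Against positional strategies of Adam, $\mathrm{RReg}$ is rational and computable in exponential time, even if $\lambda$ is part of the input. For every fixed rational $\lambda\in(0,1)$, deciding $\mathrm{RReg}\le r$ is EXPTIME-complete, with the weights and $r$ written in binary.*

**Upper bound.** The *knowledge* of a history is the set $K$ of Adam's edges occurring in it. We consider only sets with at most one edge per vertex, and we view a positional $\tau$ as such a set. Let $\sigma[h]$ be the product of the probabilities of Eve's moves in $h$.

Let $x(v,K)$ be the sum of $\lambda^{|h|}\sigma[h]$ over the histories $h$ from $v_I$ to $v$ with knowledge $K$, where $|h|$ counts edges. For $e\in E(v)$ compatible with $K$, let $x(e,K)$ be the sum of $\lambda^{|h|}\sigma[he]$ over the same histories. These non-negative numbers satisfy three families of linear equations:

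- $x(v,K)=\sum_{e\in E(v)}x(e,K)$ at Eve's vertices;
- $x(e,K)=x(v,K)$ for each compatible $e\in E(v)$ at Adam's vertices;
- $x(v,K)=[v=v_I,K=\emptyset]+\lambda\sum x(e,K')$, summed over the pairs $(e,K')$ that lead to $(v,K)$.

Moreover, $\mathrm{Val}(\sigma,\tau)=\sum x(e,K)w(e)$. Here the sum is over all $K\subseteq\tau$ and all edges $e$ that belong to Eve or to $\tau$.

Conversely, given a non-negative solution, let Eve play $e$ with probability $x(e,K)/x(v,K)$, and arbitrarily if $x(v,K)=0$. With these probabilities fixed, the equations have a unique solution. Indeed, once smaller knowledge sets are solved, the system for $K$ reads $x=b+\lambda xS$ with $S$ substochastic. So this strategy realizes the given solution.

Thus $\mathrm{RReg}$ is the least $r$ subject to these constraints and to $\mathrm{Best}(\tau)-\mathrm{Val}(\sigma,\tau)\le r$ for every positional $\tau$. This is a rational linear program of exponential size.

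**Lower bound.** We start from a matrix game in which Adam picks a clause of an exponentially large formula and Eve tries to name one of its literals. A small arena cannot remember her choice. We therefore store it in her *knowledge*: she names a literal by choosing which shares of a secret to read. She learns the secret exactly when her literal is in the clause. Appendix B gives the reduction.

## 5 Playing against word strategies of Adam

As in [8, Section 5], we present this game as a weighted automaton $\Gamma$ in which every state has a transition on every letter. Adam fixes an infinite word. Eve reads it letter by letter and builds a run. The best response is the best run on that word. For pure strategies and $\lambda=1/n$, the threshold problem is decidable [8]. With randomization, no choice of discount factor helps.

**Theorem 3.** *For every fixed rational $\lambda\in(0,1)$, it is undecidable whether $\mathrm{RReg}\le\lambda$ against word strategies.*

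*Proof.* Consider a probabilistic automaton with states $S$, initial state $s_0$, final states $S_F$, alphabet $A$ and rational stochastic matrices $M_a$. Given also a rational $c\in[0,1]$, it is undecidable whether some word is accepted with probability greater than $c$ [13, 7].

The alphabet of $\Gamma$ consists of $A$, two letters $\#$ and $?$, and a letter $?_t$ for each $t\in S\times A\times S$. Weights are $0$ unless stated. A sink $\bot$ loops on all letters.

On the first letter, Eve moves to one of the states $\mathit{bet}_0$, $\mathit{bet}_1$ and $\mathit{wait}$. On the second letter:

- $\mathit{bet}_0$ moves to $\bot$, with weight $1$ on $\#$ and $-3$ otherwise;
- $\mathit{bet}_1$ moves to $\bot$, with weight $-3$ on $\#$ and $1$ otherwise;
- $\mathit{wait}$ moves to $\mathit{start}$.

The *simulation states* are $\mathit{start}$, which represents $s_0$, and the triples $(s,a,s')$, which represent $s'$. From a state representing $s$, a letter $a\in A$ leads to any $(s,a,s')$. Every other letter leads from a simulation state $q$ to $\bot$, with the following weight:

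- $0$ on $\#$;
- $c-[q\text{ represents a state of }S_F]$ on $?$;
- $[q=(s,a,s')]-M_a(s,s')\,[q\in\{s\}\times\{a\}\times S]$ on $?_{(s,a,s')}$.

Runs through $\mathit{wait}$ have value at most $\lambda^2$, so the best run on every word has value $\lambda$. By compactness, as in Lemma 1, $\mathrm{RReg}\le\lambda$ holds exactly when some strategy has non-negative expected value on every word.

If no word is accepted with probability greater than $c$, Eve achieves this by moving to $\mathit{wait}$ and then following the matrices $M_a$.

Conversely, let $\sigma$ achieve it. On the words $\#\#\#^\omega$ and $\#?\#^\omega$, waiting earns $0$ and each bet earns $-\lambda$ on average. So $\sigma$ surely waits after the first letter $\#$.

Fix $x\in A^*$, $a\in A$ and $s\in S$. The expected values on the words $\#\#\,xa\,?_{(s,a,s')}\#^\omega$, for $s'\in S$, sum to zero. Hence they are all zero. By induction on $x$, the state represented after $\#\#x$ is distributed as in the probabilistic automaton. The word $\#\#\,x\,?\#^\omega$ now shows that $x$ is accepted with probability at most $c$. ∎

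## A Missing proofs from Section 3

### A.1 Proof of Lemma 3

**(a)** Monotonicity is clear. The last property holds because the masses of a split sum to $p$. Convexity and semilinearity are preserved by affine substitutions, sums, maxima and minimization under linear constraints.

If $f$ is admissible, then $(u-\ell(e))^+\le f_e\le(u-\ell(e))^++p$, because $\ell(e)+\lambda\le1$. A tight edge then gives $Tf\ge u^+$; at Eve's vertices we use $u-s+s^+\ge u^+$. The bound $Tf\le u^++p$ is immediate at Adam's vertices, and follows at Eve's by taking $s=\min\{u,0\}$.

**(b)** After different first edges $e$, the players choose their continuations $\sigma_e,\tau_e$ independently. At Adam's vertices this gives $F_v=\max_eF_e$.

At a vertex of Eve, fix $\sigma$ and let $p_e$ be $p$ times the probability of the first edge $e$. Put $L_e=\ell(e)+\lambda L(\sigma_e,\tau_e)$ and $B_e=\ell(e)+\lambda B(\tau_e)$. Define $a_e$ and $s_e$ by
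$$a_e=\sup_{\tau_e}p_eL_e,\qquad a_e-s_e=\sup_{\tau_e}(p_eL_e-B_e).$$
Then $\sup_{\tau_e}[p_eL_e+(s-B_e)^+]=a_e+(s-s_e)^+$ for every $s$. Since $pL=\sum_ep_eL_e$ and $B=\min_eB_e$, we also have
$$\sup_\tau\big[pL+(u-B)^+\big]=\sum_ea_e+\big(u-\min_es_e\big)^+.$$
The last term is the minimum over $s\le u$ of $u-s+\sum_e(s-s_e)^+$, attained at $s=\min\{u,\min_es_e\}$. Hence
$$\sup_\tau\big[pL+(u-B)^+\big]=\min_{s\le u}\Big[u-s+\sum_e\sup_{\tau_e}\big[p_eL_e+(s-B_e)^+\big]\Big].\tag{2}$$
The infimum of the $e$-th summand over $\sigma_e$ is $F_e(p_e,s)$. Taking the infimum over $\sigma$ gives $F=TF$.

By (a), $|T^nf-F|\le\lambda^np$ for every admissible $f$. This proves uniqueness. Taking $f=u^+$ proves convexity.

**(c)** By (1), the terms $F_e(p_e,s)$ do not depend on $s$ for $s\le0$. So we may restrict $s$ to $[\min\{u,0\},u]$, and an optimal split exists by continuity.

Suppose that $s>s'=\min_e(\ell(e)+p_e)$, and lower $s$ to $s'$. By Lemma 2(c), the term of a minimizing edge drops by $s-s'$. This pays for the increase of $u-s$, and no other term increases. ∎

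### A.2 Proof of Lemma 4

Throughout, $p\le\ell_{\min}$. Let $T_0$ be $T$ with $f_e(p,u)$ replaced by $pg(e)$ for every lossy edge $e$.

**Step 1: $F=T_0F$.** By (1), the replacement changes nothing when $u\le\ell(e)$. At a vertex of Adam with $u>\ell(e)$, both the old and the new term are at most $u$. They are then dominated by the term of a tight edge.

At a vertex of Eve, apply the lowering argument of A.1(c) to a tight edge. It restricts both infima to $s\le p\le\ell_{\min}$, where their terms agree.

**Step 2: homogeneity.** For $0<\theta\le1$, the tuple $F(\theta p,\theta u)/\theta$ is also a fixed point of $T_0$, and it differs from $F$ by at most $p$. Since $T_0$ contracts as in Lemma 3(a), the two tuples are equal.

So $R_v$ is linear. Moreover, within $u\ge0$, the set on which $\rho_v(p,u)=R_v(p)$ has the form $\{u\ge t_vp\}$ with $t_v\le1$. The function $F_v$ is affine on this set.

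**Step 3: $F$ is semilinear on $D_t=\{u\ge tp\}$ for every $t>0$.** This holds for $t=1$, so it suffices to pass from $t$ to $\lambda t$. If $F$ is semilinear on $D_t$, then all edge terms of $T_0F$ are semilinear on $D_{\lambda t}$. This settles Adam's vertices.

At a vertex of Eve, we need only consider points with $\rho_v(p,u)>R_v(p)$. There $u<p$, so the terms of $T$ and $T_0$ agree. We claim that every optimal split has $s=u$. Otherwise the same split shows $\rho_v(p,s)\le\rho_v(p,u)$. The convex, non-increasing function $\rho_v(p,\cdot)$ would then be constant on $[s,u]$, hence on $[s,\infty)$, and so equal to $R_v(p)$ there.

Thus $F_v(p,u)$ is the minimum of $\sum_eF_e(p_e,u)$ over the masses $p_e$. All the points $(p_e,u)$ lie in $D_{\lambda t}$, as required.

**Step 4: the whole strip.** If $g(v)=0$, then $F_v=u^+$. We treat the other vertices in order of decreasing gap. A tight edge $e\in E(v)$ with $g(e)\ge g(v)>0$ leads to a vertex of gap $g(e)/\lambda>g(v)$. So every edge with $g(e)\ge g(v)$ has a semilinear term in $T_0F$. At Eve's vertices this covers all edges.

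At a vertex of Adam, choose $t>0$ such that $t+g(e)\le g(v)$ whenever $g(e)<g(v)$. For $u\le tp$, these edges have terms at most $pg(v)$. They can be dropped from the maximum, because an edge with $g(e)=g(v)$ has a term at least $pg(v)$. Step 3 covers $u\ge tp$. ∎

### A.3 Proof of Lemma 6

If all gaps are $0$, then $F=u^+$. Otherwise let $g_{\min}$ be the least positive gap of a vertex, and put $u_0=zg_{\min}/2$. Call $v$ *critical* if $g(v)>0$ and $R_v(z)=0$.

A critical vertex $v$ of Eve has exactly one tight edge $e^*$. Indeed, $F_v(z,1)=1$, so an optimal split of $(z,1)$ satisfies $\sum_eF_e(p_e,s)=s$. By (1), this sum is at least $zg(v)>0$, and each tight edge contributes at least $s$.

Call the other edges of $v$ *side edges*, and let $d_v$ be their least loss. Put $d_v=1$ if there are none, and also if $v$ is a critical vertex of Adam.

**Step 1: constants.** For $\theta>0$, put $\delta=\theta/5$, $\gamma=\theta/\ell_{\min}$ and $I=[z-\delta,z+\delta]$. Choose $\theta$ so small that the following hold for all $p\in I$:

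- (i) $3\delta\le z$ and $\gamma\le z-\delta$;
- (ii) $(1-p)\ell_{\min}\ge\theta$;
- (iii) $R_v(p)\ge\theta$ for every non-critical $v$ with $g(v)>0$;
- (iv) $pg_{\min}-u_0\ge\theta$;
- (v) $(u-\gamma)/\lambda\ge u+\gamma$ for all $u\ge u_0$.

Condition (ii) uses $z<1$.

**Step 2: what is already semilinear.** Apply Lemma 5 with $P=z-\delta$ and $\lambda^n\le\delta$, taking $f_v=u^++pg(v)$ for $p>P$. On $I\times\mathbb R$ it gives
$$\max\{\rho_v,\theta\}=\max\{(T^nf)_v-u,\ \theta\}.$$
So $\max\{\rho_v,\theta\}$ is semilinear there. Consequently, the following are semilinear for $p\in I$:

- $F_v$ for non-critical $v$, by (iii) or because $g(v)=0$;
- $F_v$ on $u\le u_0$ for critical $v$, by (iv) and Lemma 2(a);
- $\max\{F_e,u\}$ for every lossy edge $e$.

For the last item, write
$$F_e(p,u)-u=\lambda\rho_{v_e}\big(p,(u-\ell(e))/\lambda\big)-(1-p)\ell(e).$$
By (ii), replacing $\rho_{v_e}$ by $\max\{\rho_{v_e},\theta\}$ does not change the positive part of this expression.

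**Step 3: splits at critical vertices.** Let $v$ be a critical vertex of Eve, let $p\in I$, and suppose $\rho_v(p,u)\le\theta$. Take the split from Lemma 3(c). By (1), $F_{e^*}(p_{e^*},s)\ge s$, and $F_e(p_e,s)\ge p_e\ell_{\min}$ for side edges. So every side mass is at most $\gamma$, and hence $s\le d_v+\gamma$.

If $s<\min\{u,d_v\}$, raise $s$ to that value. The side terms do not change, by (1). The quantity $u-s+F_{e^*}(p_{e^*},s)$ does not increase, by Lemma 2(b). So some optimal split has side masses at most $\gamma$ and
$$\min\{u,d_v\}\le s\le d_v+\gamma.$$

We draw two conclusions. First, $\rho_v(p,1)=R_v(p)\le\delta$, so the above applies with $u=1$. The resulting split is available for every $u\ge d_v+\gamma$. Therefore
$$F_v(p,u)=u+R_v(p)\qquad\text{for }p\in I,\ u\ge d_v+\gamma.\tag{3}$$
By Lemma 2(c), this also holds at Adam's critical vertices.

Second, for $p\in I$ and $u<d_v+\gamma$,
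$$\min\{\rho_v(p,u),\theta\}=\min\Big\{\theta,\ \inf\Big[\sum_eF_e(p_e,s)-s\Big]\Big\},\tag{4}$$
where the infimum is over the splits with $s\ge u-\gamma$ and side masses at most $\gamma$. By (i), the side terms in (4) are semilinear.

**Step 4: approximating $F$.** For critical $v$, the function $R_v$ is convex and vanishes on $[0,z]$. Let $c_v$ be its right derivative at $z$, and put
$$\Delta(p)=\max_{v\text{ critical}}\big(R_v(p)-c_v(p-z)^+\big).$$
Put $\Delta=0$ if no vertex is critical. Then $\Delta$ vanishes on $[0,z]$, is non-decreasing, and satisfies $\Delta(z+t)=o(t)$ as $t\downarrow0$.

Call a function of $(p,u)$ *close* if it differs from some semilinear function by at most $\Delta(p)$. We claim that every $F_v$ is close on $[0,z+\delta]\times\mathbb R$.

By the hypothesis, Step 2 and (3), only the following case remains: $v$ is critical, $p\in I$, and $u_0\le u<d_v+\gamma$. In particular, the claim holds for $u\ge1+\gamma$. Assume that it holds for $u\ge a+\gamma$, where $a\ge u_0$. We extend it to $u\ge a$.

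- At a vertex of Adam, $F_v$ is the maximum of the functions $\max\{F_e,u\}$ for lossy $e$ and $\lambda F_{v_e}(p,u/\lambda)$ for tight $e$. The former are semilinear. The latter are close, since $u/\lambda\ge a+\gamma$ by (v).
- At a vertex of Eve, write $\rho_v=\max\{\rho_v,\theta\}+\min\{\rho_v,\theta\}-\theta$ and use (4). The only term not known to be semilinear is $\lambda F_{v_{e^*}}(p_{e^*},s/\lambda)$. Here $s/\lambda\ge a+\gamma$ by (v). Replacing this term by its semilinear approximation changes the infimum by at most $\Delta(p)$, because $p_{e^*}\le p$.

Finitely many such extensions prove the claim. Let $\tilde F$ be a semilinear tuple with $|F-\tilde F|\le\Delta(p)$ on $[0,z+\delta]\times\mathbb R$.

**Step 5: the error vanishes.** Since $z+\delta<2z$, each split has at most one mass above $z$. At all its other masses, $\tilde F=F$. Hence
$$|F-T\tilde F|=|TF-T\tilde F|\le\lambda\Delta(p).$$
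For critical $v$, the semilinear function $\tilde R_v(p)=(T\tilde F)_v(p,1)-1$ therefore satisfies $|R_v-\tilde R_v|\le\lambda\Delta$. It follows that $\tilde R_v(z+t)-c_vt=o(t)$.

A semilinear function of $t$ that is $o(t)$ vanishes on some interval $(0,\varepsilon]$. Choose one $\varepsilon\le\delta$ that works for all critical vertices. For $0<t\le\varepsilon$,
$$\Delta(z+t)=\max_{v\text{ critical}}\big(R_v(z+t)-\tilde R_v(z+t)\big)\le\lambda\Delta(z+t).$$
So $\Delta=0$ on $[0,z+\varepsilon]$, and $F=\tilde F$ on that strip. ∎

### A.4 Proof of Proposition 3

The losses can be computed in polynomial time. Let $\eta$ be the reciprocal of a positive integer, and let $K$ be least with $2^{-K}\le\ell_{\min}$. Consider the grid of points $(p,i\eta p)$, where $0\le i\le1/\eta$ and $p=2^{-k}(1+j\eta)$ with $1\le k\le K$ and $0\le j\le1/\eta$.

Given values at the grid points, extend them to a convex function as follows. Its epigraph in $(p,u,\text{value})$-space is generated by the given points, the origin, and the directions $(0,-1,0)$, $(0,1,1)$ and $(0,0,1)$.

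If the given values lie between $F_v$ and $F_v+cp$, then the extension lies between $F_v$ and $F_v+(c+O(\eta))p$. The lower bound follows from convexity and Lemma 2(b). For the upper bound there are three cases:

- A point with $0\le u\le p$ and $p\ge2^{-K}$ is a convex combination of grid points at distance $O(\eta p)$, and $F_v$ is Lipschitz.
- Smaller masses reduce to this case by the homogeneity shown in A.2.
- Points with $u<0$ or $u>p$ reduce to $u=0$ or $u=p$ by Lemma 2(a) and (c).

Start from $u^++p$. Repeatedly evaluate $T$ at the grid points by linear programming, round up to a multiple of $\eta p$, and extend. By Lemma 3(a), the error after $n$ rounds is at most $\lambda^n+O(\eta)/(1-\lambda)$. Undoing the rescaling of the weights multiplies it by at most $2W/(1-\lambda)^2$. So it suffices to take $n$ and $1/\eta$ polynomial in $1/\varepsilon$ and $1/(1-\lambda)$. ∎

## B Missing proofs from Section 4

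We prove the lower bound of Theorem 2.

### B.1 A succinct matrix game

Fix a deterministic exponential-time machine and an input. The usual tableau construction gives a Horn formula $H$ that is satisfiable exactly when the input is accepted. Its clauses fix the first row, derive each cell from the three cells above it, and forbid the rejecting state. Each clause has at most four distinct literals, and clauses can be recognized in polynomial time.

We may assume that $H$ has $2^n$ variables, with $n\ge1$ polynomial. We may also assume that it contains a positive unit clause, a negative unit clause, and $X\vee\neg X$ for every variable $X$. Literals are encoded as the words of $\{0,1\}^m$, where $m=n+1$.

**Claim 1.** *$H$ is satisfiable if and only if some distribution $\mu$ on literals gives every clause probability at least $2^{-n}$.*

*Proof.* Given a model, take the uniform distribution on its true literals.

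Conversely, the clauses $X\vee\neg X$ force $\mu(X)+\mu(\neg X)=2^{-n}$. Make $X$ true exactly when $\mu(\neg X)=0$. If all negative literals of a clause are false, they have probability $0$. The clause then has a positive literal of probability $2^{-n}$, and that literal is true. ∎

### B.2 The arena

Introduce the following Boolean variables, called *ordinary*:

- *table bits* $a[k,i,b]$, for $1\le k\le4$, $1\le i\le m$ and $b\in\{0,1\}$;
- *clause bits*, describing a list $C=(x^1,\dots,x^{|C|})$ of at most four distinct literals of $H$;
- *auxiliary bits*, including four *secrets* $s_1,\dots,s_4$.

Using the other auxiliary bits for the gates of a circuit, write a CNF $\Psi_0$ of polynomial size stating that $C$ is a clause of $H$ and that
$$s_k=\bigoplus_{i=1}^ma[k,i,x^k_i]\qquad\text{for all }k\le|C|.$$
Secrets with $k>|C|$ are unconstrained.

Add $X\vee\neg X$ for every ordinary variable. Add four *prize variables* $o_k$, with the clauses $\neg s_k\vee o_k$ and $s_k\vee\neg o_k$. We call the clauses $\psi_1,\dots,\psi_M$ of the resulting CNF *constraints*.

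**Gates.** For each literal $\xi$ over these variables and each $j\le M$, there is a vertex of Adam, the *gate* $(\xi,j)$. It has edges to two vertices of Eve, $\mathit{open}(\xi,j)$ and $\mathit{shut}(\xi,j)$. A positional strategy *opens* $\xi$ if it opens at least one gate $(\xi,j)$. Weights are $0$ unless stated.

**The main route.** A *scan* of $\xi$ visits the gates $(\xi,1),(\xi,2),\dots$ in order. At the first open gate, Eve receives a reward and proceeds to the end of the scan along a fresh path. The main route leads from $v_I$ to a sink in four stages.

1. For $i=1,\dots,m$, Eve chooses a bit $y_i$ and scans both literals of each $a[k,i,y_i]$.
2. She scans both literals of each clause bit.
3. For $k=1,\dots,4$, she chooses one of $o_k,\neg o_k$ and scans it.
4. She scans both literals of each auxiliary bit.

Each gate occurs at a single place on the route. We pad the route so that it is layered, has length $N$, and alternates between the players.

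Every edge of Eve on the route has weight $-Y$, plus the reward if there is one. Put $\Phi=3\cdot2^n$. A reward at depth $t$ is $\lambda^{-t}$ in stage 3 and $\Phi\lambda^{-t}$ in the other stages. So a play along the route has value
$$-D+\Phi\cdot\#\{\text{open literals scanned in stages 1, 2, 4}\}+\#\{\text{open literals scanned in stage 3}\},$$
where the total toll $D$ is the same for all these plays. Let $\nu$ be the number of ordinary variables scanned on such a play.

**The checking route.** A *lottery* from $v$ to $h$ consists of edges from $v$ to two fresh vertices of Adam, called *doors*. Each door has two paths of length two to $h$. One is free, and the other starts with weight $-Z$.

Add vertices $h_1,\dots,h_M$ of Eve, a sink $h_{M+1}$, and a lottery from $v_I$ to $h_1$. For each literal $\xi$ of $\psi_j$, add an edge from $h_j$ to the gate $(\xi,j)$ and a lottery from $\mathit{open}(\xi,j)$ to $h_{j+1}$. Both sinks have loops of weight $0$.

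**The constants.** Choose integers $Y$ and $Z$ of polynomial bit size with
$$Y\ge2\Phi\lambda^{-N},\qquad\lambda^{5M+3}Y/2\ge\nu\Phi+3,\qquad Z>\frac{2Y}{\lambda(1-\lambda)}.$$
Set $r=D-\nu\Phi-2-2^{-n-1}$.

Eve's edges on the main route have weights in $[-Y,-Y/2]$. All weights are thus non-positive, and $\mathrm{Best}(\tau)\le0$ for every $\tau$. The construction takes polynomial time.

### B.3 Correctness

**If $H$ is satisfiable, then $\mathrm{RReg}\le r$.** Eve follows the main route and draws $y$ uniformly among the true literals of a model. The model has both a true and a false variable, so each event $y_i=b$ has probability at least $2^{-n}$.

In stage 3 she chooses uniformly at random, with one exception. If the bits she has seen describe a list with $x^k=y$, she guesses that $o_k$ has the value $\bigoplus_ia[k,i,y_i]$.

Fix a positional $\tau$. There are three cases.

- *Some constraint has no open literal.* Then every play takes one of Eve's main-route edges by time $5M+3$. So $\mathrm{Best}(\tau)\le-\nu\Phi-3$, while Eve earns at least $-D$.
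- *Every constraint has an open literal, and some ordinary variable has both literals open.* Eve collects $\nu\Phi$ surely, and a further $\Phi$ with probability at least $2^{-n}$. In expectation she earns at least $-D+\nu\Phi+3$.
- *Every constraint has an open literal, and each ordinary variable has exactly one.* These literals form a model of $\Psi_0$, and the literal of $o_k$ that agrees with $s_k$ is open. Eve earns at least $-D+\nu\Phi+2+\frac12\Pr[y\in C]\ge-r$.

In each case her regret is at most $r$.

**If $H$ is unsatisfiable, then $\mathrm{RReg}>r$.** By Claim 1 and the minimax theorem, there is a distribution on clauses under which each literal occurs with probability less than $2^{-n}$.

We draw a positional strategy $\tau$ as follows. Draw $C$ from this distribution. Draw the table bits and the unconstrained secrets uniformly and independently. Extend these values to an assignment satisfying all constraints, and open exactly the gates of its true literals. In each lottery, independently, make one uniformly chosen door free and let the other cost $Z$. The checking route shows that $\mathrm{Best}(\tau)=0$.

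It suffices to bound the expected payoff of pure strategies of Eve against this distribution. Suppose that she leaves the main route at time $t$, necessarily by entering a lottery. She has seen no door so far. Her expected remaining payoff is therefore at most
$$-\lambda^{t+1}Z/2<-\lambda^tY/(1-\lambda).$$
Staying on the route guarantees at least the right-hand side. So we may assume that she stays on it.

Her word $y$ is then a function of the table bits, so it is independent of $C$. Hence $\Pr[y\in C]<2^{-n}$.

If $k>|C|$, the secret $s_k$ is independent of all she sees before guessing $o_k$. The same holds if $k\le|C|$ and $y\ne x^k$. In that case some $i$ has $y_i\ne x^k_i$, so $s_k$ involves the unread uniform bit $a[k,i,x^k_i]$, on which no other secret depends.

At most one $k$ has $y=x^k$. Her expected payoff is thus at most
$$-D+\nu\Phi+2+\tfrac12\Pr[y\in C]<-r.$$
So every strategy of Eve has regret greater than $r$ against some positional $\tau$. By Lemma 1, $\mathrm{RReg}>r$. ∎
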